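\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Full-Capacity Reuse of Memoryless and Ergodic Biometrics Under Asymmetric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often a biometric can be enrolled when each device takes its own noisy reading and the devices do not communicate. Known systems that keep the single-enrollment secret rate over more than two such enrollments need symmetric noise. We remove this assumption. Suppose that the readings are jointly stationary over finite alphabets, and that each has the same ergodic joint law with the probe. For any fixed number of enrollments, every device can extract a secret at the mutual information rate between reading and probe, while the helper data of all devices are public. For memoryless sources of length $n$, the system runs in polynomial time and tolerates any coordinatewise correlation among the readings. Any set of secrets whose total rate is below the mutual information is almost jointly uniform, which is optimal when the correlation is unknown. The number of enrollments is unlimited for secrets of up to $n^{\delta}$ bits, for some $\delta>0$, and can grow as a power of $n$ for longer secrets. We then determine the tradeoff between privacy leakage and the probability of successful attack, over all authentication systems, as the security level and the number of compromised devices grow. This result is for memoryless sources with independent noise whose enrollment sensor is occasionally almost certain of each source symbol, as noiseless, erasure and Gaussian sensors are. The tradeoff is the information bottleneck curve of the probe channel, whatever the level of the enrollment noise.
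\end{abstract}

\section{Introduction}

A fingerprint or an iris can serve as a credential, but no two measurements of it agree exactly. A secure biometric system therefore derives helper data from an enrollment reading, and later combines these data with a probe to reconstruct a secret or to decide on access. For one enrollment the limits are well understood. If the reading and the probe consist of $n$ independent copies of a pair $(A,B)$, the longest secret that can be hidden from a holder of the helper data has about $nI(A;B)$ bits~\cite{maurer93,ac93}.

A person, however, has few biometrics and enrolls at many devices. Each device takes a fresh reading and produces fresh helper data, usually without knowing that the other devices exist. Helper data that are harmless one at a time may together reveal every secret. Two questions follow. How much of the single-enrollment secret rate survives repeated enrollment? And when some devices are fully compromised, how much must they reveal about the biometric if the others are to remain secure?

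Wang, Rane, Draper and Ishwar~\cite{wang} formulated a model of parallel noisy enrollments and analyzed fuzzy commitment and secure sketch in it, for linear codes and binary symmetric noise. They found that linear dependence among the parity check matrices helps privacy and harms security, and they left the exact tradeoff open. Both questions above are asked here in their setting, with general noise and without the restriction to linear codes.

Earlier answers to the first question rely on symmetry. Boyen~\cite{boyen} proved reusability when the readings differ by shifts, or by elements of another symmetry group of the code, that do not depend on the biometric. Kusters \emph{et al.}~\cite{kusters17} showed that linear codes remain secure over any number of enrollments of a physical identifier that satisfies a symmetry condition. The condition can fail even for a binary sensor that misreads zeros and ones at different rates. For general memoryless sources, capacity was established for two enrollments by Kusters, G\"unl\"u and Willems~\cite{kusters18}, and with strong secrecy by G\"unl\"u~\cite{gunlu21}. We know of no such result for three or more. The capacity regions in~\cite{kw19} assume both symmetry and access to the helper data of earlier enrollments. In the cryptographic literature, Canetti \emph{et al.}~\cite{canetti} allow arbitrarily correlated readings, with computational security, and Panja \emph{et al.}~\cite{panja} give an information-theoretic variant for a bounded number of enrollments. Both require some subsample to be free of errors, so at polynomial cost they handle only a vanishing error rate.

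We show that repeated enrollment costs no secret rate, whatever the shape of the noise. Every memoryless source already has a large symmetry group, namely the permutations of its coordinates, and a subgroup of it can take the place of the linear code. A device cuts its reading into blocks of logarithmic length, publishes blocks in random order, and derives the secret from their positions. The probe can put the blocks back. An adversary may align the blocks of different devices with one another, but learns nothing from them about where they belong. Theorems~\ref{thm:iid}--\ref{thm:keyconv} show that this system attains capacity. For memoryless sources it allows unlimited enrollments with short secrets and polynomially many with long ones. For ergodic sources it allows any fixed number.

The ingredients have separate histories. Publishing substrings and keeping their positions secret is the idea of the pattern matching key generator of Paral and Devadas~\cite{paral}. Exchanges within pairs of coordinates underlie the reusable debiasing method of~\cite{maes}. Restoring shuffled blocks is the problem of database alignment~\cite{cullina,shirani}, and the threshold $I(A;B)$ for restoring most of them appears in~\cite{shirani}. Sampling followed by hashing is due to Nisan and Zuckerman~\cite{nz} and Vadhan~\cite{vadhan}. Our contribution is the proof that together they give reusability at capacity.

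For the second question, the known tradeoffs concern one enrollment or the repeated use of one noiseless reading~\cite{iw09,lai}, and~\cite{gunlu21} gives bounds for noisy readings. Theorems~\ref{thm:conv} and~\ref{thm:ach} determine the tradeoff posed in~\cite{wang} over all systems, in the limit of many compromised devices, for a class of enrollment sensors that we call certifying. The class includes Gaussian sensors at every signal-to-noise ratio. It does not include the binary symmetric channel with positive crossover probability, for which we obtain only partial results.

Section~\ref{sec:frame} gives the models and metrics. Section~\ref{sec:shuffle} presents the shuffling system and the capacity theorems. Section~\ref{sec:trade} treats the tradeoff between privacy and security, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\section{A Framework for Repeated Enrollment}
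\label{sec:frame}

\subsection{Measurement Models}

There are $u$ devices. Device $i$ observes a reading $\bA_i$ at enrollment, and the user later supplies a probe $\bB$. All these vectors have length $n$. We call $(A_{1,t},\ldots,A_{u,t},B_t)$ the $t$-th \emph{column}. Alphabets are finite unless stated otherwise. Logarithms are to base two, $h_b$ is the binary entropy function, and $p*q=p(1-q)+q(1-p)$.

{\bf Memoryless Model:} The columns are i.i.d., and every pair $(A_{i,t},B_t)$ has the same law $P_{AB}$. The column law is otherwise arbitrary, and the designer knows only $P_{AB}$. The readings may thus be identical, conditionally independent given a hidden variable, or anything in between. We write $C=I(A;B)$.

{\bf Ergodic Model:} The columns form a stationary process, and every pair process $(A_{i,t},B_t)_t$ has the same ergodic law. The designer knows only this law. With $H_A$, $H_B$ and $H_{AB}$ denoting its entropy rates, we write $C=H_A+H_B-H_{AB}$.

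{\bf Independent-Noise Model:} A ground truth $\bA_0$ is i.i.d., with full support on a finite alphabet $\mathcal X$. Given $\bA_0$, the vectors $\bA_1,\ldots,\bA_u,\bB$ are independent. Each reading is the output of a memoryless channel $P_{A|A_0}$, which may be real-valued, and the probe is the output of a memoryless channel $P_{B|A_0}$. A uniform binary ground truth with channels BSC($p$) and BSC($\alpha$) gives the model of~\cite{wang} with equal noise levels at all devices.

\subsection{Systems and Performance Metrics}

Every device uses its own independent randomness and sees nothing produced by the other devices. The adversary has unlimited computing power and knows the design, but cannot modify stored data.

\begin{enumerate}
\item \textbf{Helper Data Systems}: Device $i$ computes from $\bA_i$ public helper data $\bW_i$ and a secret $\bZ_i\in\{0,1\}^{\lambda}$. The false rejection rate $P_{FR}$ is the largest probability, over $i$, that $\bZ_i$ is not reconstructed from $(\bB,\bW_i)$.

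\item \textbf{Secrecy}: Let $\Delta(Z|V)$ be the total variation distance between $(Z,V)$ and $(Z',V)$, where $Z'$ is uniform and independent of $V$. Define
\[
\Delta_L=\max_{|T|\le L,\ j\notin T}\Delta\big(\bZ_j\,\big|\,\bW_1,\ldots,\bW_u,(\bZ_i)_{i\in T}\big).
\]
The adversary here holds \emph{all} helper data and up to $L$ other secrets. The case $L=0$ is the multiple enrollment problem of~\cite{kusters17,kusters18,gunlu21}, without storage or privacy constraints. By the triangle inequality, any $L+1$ secrets are jointly within $(L+1)\Delta_L$ of uniform given all helper data.

\item \textbf{Authentication Systems}: As in~\cite{wang}, device $i$ computes finite-valued stored data and a smart card key, $V_i=(\bS_i,\bK_i)=F_i(\bA_i)$. The system is keyless if $\bK_i$ is null. A rule $g_i$ accepts or rejects a presented probe and key on the basis of $\bS_i$. Now $P_{FR}$ is the largest probability that $(\bB,\bK_i)$ is rejected.

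\item \textbf{Successful Attack and Privacy Leakage}: Let $u\ge L+1$. The adversary holds $(V_i)_{i\in T}$ for a set $T$ of $L$ devices, and also the key $\bK_j$ of a target $j\notin T$. We denote by $P_{SA}(L)$ the largest probability of acceptance at the target, over $T$, $j$ and all attacks. The leakage rate is
\[
\Lambda(L)=\frac1n\max_{|T|=L}I\big(\bA_0;(V_i)_{i\in T}\big).
\]
\end{enumerate}

A helper data system yields a keyless authentication system, which stores $(\bW_i,\bZ_i)$ and accepts when the reconstructed secret equals $\bZ_i$. For this system $P_{SA}(L)\le 2^{-\lambda}+\Delta_L$.

\section{Helper Data Systems Based on Shuffling}
\label{sec:shuffle}

\subsection{Failure of the Standard Constructions}

Two examples show the difficulty. In each, the secret rate tends to zero as $u$ grows.

\begin{example} (independent codes) {\em
In the independent-noise model with finite alphabets, let each device publish an independent random hash of its reading, at a rate just above $H(A|B)$. By the Slepian--Wolf theorem~\cite{egk}, the hashes reveal all readings once $H(A_1,\ldots,A_u)<uH(A|B)$. This happens for large $u$ whenever $H(A|A_0)<H(A|B)$.}
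\end{example}

\begin{example} (one linear code) {\em
Let $A_0$ be a uniform bit. Suppose that every sensor reads a zero correctly and misreads a one with probability $p\in(0,1/2)$, independently. Let all devices publish syndromes under one matrix that allows $\bA_i\oplus\bB$ to be recovered from its syndrome. The adversary can then recover each $\bA_1\oplus\bA_i$, which has the same law. At coordinate $t$, the fraction of ones among these differences is close to $0$, $p$ or $1-p$, according to whether $(A_{0,t},A_{1,t})$ is $(0,0)$, $(1,1)$ or $(1,0)$. For large $u$ this reveals almost all of $\bA_1$.}
\end{example}

\subsection{The Shuffling System}

Fix a design rate $R_1\in(0,C)$ and set
\[
d=\lceil(\log n)/R_1\rceil,\qquad M=\lfloor n/d\rfloor .
\]
Write $\bA_i[k]$ and $\bB[k]$, $1\le k\le M$, for the consecutive blocks of length $d$. We have $M\le 2^{dR_1}$ and
\begin{equation}
\log M!\ \sim\ M\log M\ \sim\ nR_1. \label{eq:size}
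\end{equation}
For a tolerance $\epsilon>0$, two blocks $a$ and $b$ \emph{match} if they are weakly jointly typical. That is, $-\frac1d\log P(a)$, $-\frac1d\log P(b)$ and $-\frac1d\log P(a,b)$ are within $\epsilon$ of $H_A$, $H_B$ and $H_{AB}$, where $P$ is the law of $(\bA_i[1],\bB[1])$.

The remaining parameters are a sample size $s\le M$ and a number of correctable errors $\nu<s/2$. We identify $\{1,\ldots,M\}$ with a subset of a finite field of at most $2M$ elements. Let $\mathrm{syn}$ be the syndrome map of a Reed--Solomon code of length $s$ and redundancy $2\nu$ over that field. The syndrome has at most $2\nu\log(2M)$ bits, and is empty if $\nu=0$. A random function is \emph{universal} if any two distinct inputs collide with probability at most the inverse of the size of its range.

{\bf Enrollment:} Device $i$ draws a uniformly random list $J_i=(J_i(1),\ldots,J_i(s))$ of distinct block positions, and a universal hash function $h_i$ with $\lambda$ output bits. It sets
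\begin{align*}
\bW_i&=\big(\bA_i[J_i(1)],\ldots,\bA_i[J_i(s)],\ \mathrm{syn}(J_i),\ h_i\big),\\
\bZ_i&=h_i(J_i).
\end{align*}

{\bf Reconstruction:} For each published block, the device looks for the unique position $k$ at which $\bB[k]$ matches it, and guesses arbitrarily if there is no unique one. It corrects up to $\nu$ wrong positions using the syndrome, and applies $h_i$.

The following lemma is the reason that this system can be reused.

\begin{lem}\label{lem:sym}
In the memoryless model, let $\Sigma$ be a uniform permutation of $\{1,\ldots,M\}$, independent of everything else. The joint law of the published blocks, the lists and the hash functions of all $u$ devices is unchanged if every list $J_i$ is replaced by $\Sigma\circ J_i$, while the published blocks are left as they are.
\end{lem}

The proof is in Appendix~\ref{app:lem}. By~(\ref{eq:size}), the devices in effect share a hidden string $\Sigma$ of about $nR_1$ uniform bits, about which the published blocks say nothing. Each secret is a hash of a random sample from that string. To analyze the hash we use the following form of the leftover hash lemma~\cite{ill,dors}, also proved in Appendix~\ref{app:lem}.

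\begin{lem}\label{lem:hash}
Let $X$ and $Y$ be discrete, let $\phi$ be a function of $(X,Y)$ with at most $2^b$ values, and let $\mathcal G$ be an event determined by $(X,Y)$. If $h$ is universal with $\lambda$ output bits and independent of $(X,Y)$, then
\[
\Delta(h(X)|Y,\phi,h)\le \Pr[\mathcal G^c]+\tfrac12\sqrt{2^{\lambda+b}\,\E[P(X|Y)1_{\mathcal G}]}.
\]
\end{lem}

\subsection{Capacity Under Repeated Enrollment}

\begin{thm}\label{thm:iid}
In the memoryless model, let $0<R<I(A;B)$. There are $\delta>0$ and $n_0$, depending only on $P_{AB}$ and $R$, with the following property. For $n\ge n_0$ and $1\le\lambda\le nR$, there is a polynomial-time shuffling system with $\lambda$-bit secrets such that, for every column law,
\[
P_{FR}\le n^{-\delta},\qquad \Delta_L\le 2^{-n^{\delta}}\ \text{ whenever }(L+1)\lambda\le nR,
\]
provided that one of the following holds:
\begin{enumerate}
\item[(i)] $\lambda\le n^{\delta}$, and $u$ is arbitrary;
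\item[(ii)] $u\le n^{1+\delta}/\lambda$;
\item[(iii)] $R\le R_0$, where $R_0>0$ depends only on $P_{AB}$, and $u$ is arbitrary.
\end{enumerate}
\end{thm}

Appendix~\ref{app:iid} contains the proof. With $L=0$, part~(ii) gives each of polynomially many devices a secret at any rate below $I(A;B)$. In part~(i) the user may enroll without limit, and any $\lfloor nR/\lambda\rfloor$ of the resulting secrets are almost independent. Part~(iii) shows that every source with $I(A;B)>0$ supports unlimited enrollment at a positive secret rate.

For a source with memory, Lemma~\ref{lem:sym} fails and distinct blocks are dependent. The same system nevertheless attains capacity, with no mixing assumption.

\begin{thm}\label{thm:erg}
In the ergodic model, let $0<R<C$ and $1\le\lambda=\lambda_n\le nR$. There is a sequence of shuffling systems, designed without knowledge of $u$ or of the joint law of the readings, such that
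\begin{enumerate}
\item[(i)] $P_{FR}\to0$;
\item[(ii)] for every fixed $u$ and every stationary column process with the given pair law, $\Delta_L\to0$ whenever $(L+1)\lambda\le nR$.
\end{enumerate}
\end{thm}

This is proved in Appendix~\ref{app:erg}. The matching converse adapts the standard argument of~\cite{maurer93,ac93}; see Appendix~\ref{app:keyconv}.

\begin{thm}\label{thm:keyconv}
In the memoryless or ergodic model, consider any sequence of helper data systems with $u\ge L+1$, $P_{FR}\to0$ and $\Delta_L\to0$. If $L=0$, or if the readings are identical, then
\[
\limsup_{n\to\infty}\ (L+1)\lambda/n\le C.
\]
\end{thm}

Thus the secret capacity with $u$ enrollments is $C$, for every fixed $u$ and every joint law of the readings. For $L\ge1$, a system that must work for every correlation among the readings must work for identical readings. For such systems, the total length $nC$ of jointly uniform secrets cannot be exceeded.

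\section{Privacy and Security Across Many Compromised Devices}
\label{sec:trade}

The shuffling system protects the secrets, but its blocks reveal a good deal about the biometric. We now constrain that leakage. Throughout this section we use the independent-noise model.

\subsection{A Bound for All Systems}

Define the information bottleneck function~\cite{ww} of the probe channel by
\[
\Gamma(\ell)=\sup\{I(U;B):\ U-A_0-B,\ I(U;A_0)\le\ell\},
\]
where $U$ is finite-valued. It is nondecreasing, concave by time sharing, and equal to $I(A_0;B)$ for $\ell\ge H(A_0)$. It does not involve the enrollment sensor.

\begin{thm}\label{thm:conv}
Every authentication system, keyless or two-factor, with $P_{SA}(L)\le2^{-\lambda}$ and $\Lambda(L)\le\ell$ satisfies
\[
L\big((1-P_{FR})\lambda-1\big)\le n\,\Gamma(\ell).
\]
\end{thm}

The proof, in Appendix~\ref{app:conv}, applies the hypothesis testing bound on impersonation~\cite{maurer00} to one device after another.

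\subsection{Attaining the Bound}

We call the enrollment sensor \emph{certifying} if, for every $x\in\mathcal X$ and every $\xi>0$, there is a set $\mathcal D$ of outputs with
\[
\Pr[A\in\mathcal D]>0,\qquad \Pr[A_0=x\,|\,A\in\mathcal D]\ge1-\xi .
\]
The set may be very unlikely. Noiseless sensors are certifying, and so are erasure sensors with any erasure probability below one. For a binary ground truth, the sensor that adds Gaussian noise to $(-1)^{A_0}$ is certifying for every noise variance: take $\mathcal D$ to be a far tail.

\begin{thm}\label{thm:ach}
Let the enrollment sensor be certifying, and let $0<R<\Gamma(\ell)$. There are $\delta>0$ and $\lambda_0$ with the following property. Whenever $\lambda_0\le\lambda\le\delta n$, there is a keyless system, identical at all devices, such that for every $u$:
\begin{enumerate}
\item[(i)] $P_{FR}\le2^{-\delta\lambda}$;
\item[(ii)] $P_{SA}(L)\le2^{-\lambda}$ for all $L\le nR/\lambda$ with $L<u$;
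\item[(iii)] $I(\bA_0;\bS_1,\ldots,\bS_u)\le n\ell$.
\end{enumerate}
\end{thm}

The proof appears in Appendix~\ref{app:ach}. Suppose that $\lambda\to\infty$, $\lambda/n\to0$, and $P_{FR}$ is required to vanish. By Theorems~\ref{thm:conv} and~\ref{thm:ach}, the largest number of full compromises that can be tolerated, at attack probability $2^{-\lambda}$ and leakage rate $\ell$, is
\begin{equation}
L=\big(\Gamma(\ell)+o(1)\big)\,n/\lambda. \label{eq:law}
\end{equation}
By part~(iii), the leakage bound continues to hold if every device is compromised.

Each device needs only a small part of the biometric, so it can discard almost all of its reading. Selecting reliable components is a familiar technique~\cite{tuyls}, but the pattern of selections ordinarily depends on the biometric, and many such patterns can reveal it. The next lemma, proved in Appendix~\ref{app:lem}, makes the selection exactly independent of the ground truth.

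\begin{lem}\label{lem:emu}
Let the sensor be certifying, and let $Q$ be a channel from $\mathcal X^r$ to a finite set, with all entries positive. There are $\theta>0$ and a randomized rule that either discards a block of $r$ sensor outputs or maps it to a symbol $y$, such that
\[
\Pr[\text{output }y\,|\,\text{true block }x]=\theta\,Q(y|x)\quad\text{for all }x,y.
\]
\end{lem}

The system uses a Wyner--Ziv code~\cite{wz76} of constant length $r$ for the ground truth. The code consists of a quantizer $f$, a binning map $m$, and a decoder $\psi$ that estimates $f(x)$ from $m(f(x))$ and a block of the probe. Let $Q(\cdot|x)$ output $f(x)$ with probability $1-\zeta$, and a uniform symbol otherwise. The parameters $r$, $\zeta$, $s$ and $\tau$ are chosen in Appendix~\ref{app:ach}.

{\bf Enrollment:} The device applies Lemma~\ref{lem:emu} to each block of length $r$. If fewer than $s$ blocks survive, it records a failure and always rejects. Otherwise it picks a random list $J$ of $s$ distinct survivors, with outputs $Y=(Y_1,\ldots,Y_s)$. It draws a universal hash $h$ with $\tau$ output bits and stores
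\[
\bS=\big(J,\ m(Y_1),\ldots,m(Y_s),\ h,\ h(Y)\big).
\]

{\bf Authentication:} Given a probe $\bD$, the device computes $\hat Y_l=\psi(m(Y_l),\bD[J(l)])$ for $1\le l\le s$. It accepts if some word within Hamming distance $3\zeta s$ of $\hat Y$ has hash value $h(Y)$.

This design separates the two conflicting needs identified in~\cite{wang}. The bins of all devices are samples of one sequence, so their leakage is paid once. Only the short hash values add up across devices.

\subsection{The Binary Case}

In the following examples $A_0$ is a uniform bit and the probe channel is BSC($\alpha$), with $\alpha<1/2$. By Mrs.\ Gerber's lemma~\cite{wz73},
\[
\Gamma(1-h_b(q))=1-h_b(q*\alpha),\qquad 0\le q\le 1/2.
\]

\begin{example} (noiseless enrollments) {\em
The linear systems of~\cite{wang} leak more than $nh_b(\alpha)$ bits at the first full compromise. For $\alpha=0.11$ this is about $n/2$ bits. By~(\ref{eq:law}), the same leakage suffices to withstand about $0.29\,n/\lambda$ compromises. Every positive leakage rate suffices for a constant multiple of $n/\lambda$.}
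\end{example}

\begin{example} (Gaussian enrollments) {\em
With Gaussian enrollment noise of any fixed variance, (\ref{eq:law}) is the same as for noiseless enrollments. Without a leakage constraint, $L\lambda/n$ approaches $1-h_b(\alpha)$, although $I(A;B)$ may be arbitrarily small. This does not conflict with Theorem~\ref{thm:keyconv}, whose bound for $L\ge1$ concerns identical readings. The noise level affects only the constants in Theorem~\ref{thm:ach}, which can be very poor.}
\end{example}

\begin{example} (hard-decision enrollments) {\em
The sensor BSC($p$) with $0<p<1/2$ is not certifying. Theorem~\ref{thm:conv} is still asymptotically tight when $u=L+1$ and $\ell=1-h_b(q)$ with $p\le q<1/2$. Give each device its own segment of $w=\lfloor n/u\rfloor$ bits. The device adds noise to bring the crossover probability up to $q$, stores the result, and accepts probes within relative distance $q*\alpha+\epsilon<1/2$ on that segment. The stored segments are independent and uniform, so $P_{SA}(L)\le2^{-w(1-h_b(q*\alpha+\epsilon))}$. The leakage rate is at most $\ell$, and $P_{FR}\to0$ as $w\to\infty$. Letting $u,w\to\infty$ and then $\epsilon\to0$ gives~(\ref{eq:law}).

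For unrestricted $u$ we do not know the tradeoff. Without a leakage constraint, and for $\lambda\to\infty$ with $\lambda=n^{o(1)}$, Theorems~\ref{thm:iid} and~\ref{thm:conv} place the best value of $L\lambda/n$ between $1-h_b(p*\alpha)$ and $1-h_b(\alpha)$.}
\end{example}

\section{Conclusions}
\label{sec:concl}

We showed that reusing a biometric at full capacity does not require symmetric noise. Permutations of blocks supply the needed symmetry for every memoryless source, and approximately for every ergodic source. For certifying sensors with independent noise, we also found the asymptotic tradeoff between privacy leakage and resistance to attack when many devices are compromised.

Two problems remain open. The first is whether an \emph{unlimited} number of enrollments is possible with secrets of rate close to $I(A;B)$. In our system the short syndromes eventually accumulate. The second is the privacy-security tradeoff for sensors that are not certifying, or for a small number of compromised devices. Our results are asymptotic, and they assume authentic helper data. Pattern matching systems are known to be vulnerable when helper data can be modified~\cite{delvaux}.

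\begin{thebibliography}{99}
\bibitem{maurer93} U.~Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{ac93} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{wang} Y.~Wang, S.~Rane, S.~C. Draper, and P.~Ishwar, ``A theoretical analysis of authentication, privacy and reusability across secure biometric systems,'' arXiv:1112.5630, 2011.
\bibitem{boyen} X.~Boyen, ``Reusable cryptographic fuzzy extractors,'' in \emph{Proc. ACM CCS}, 2004.
\bibitem{kusters17} L.~Kusters \emph{et al.}, ``Security of helper data schemes for SRAM-PUF in multiple enrollment scenarios,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{kusters18} L.~Kusters, O.~G\"unl\"u, and F.~Willems, ``Zero secrecy leakage for multiple enrollments of physical unclonable functions,'' in \emph{Proc. Symp. Inf. Theory Signal Process. Benelux}, 2018.
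\bibitem{gunlu21} O.~G\"unl\"u, ``Multi-entity and multi-enrollment key agreement with correlated noise,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~16, 2021; arXiv:2005.08210.
\bibitem{kw19} L.~Kusters and F.~Willems, ``Secret-key capacity regions for multiple enrollments with an SRAM-PUF,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~14, 2019.
\bibitem{canetti} R.~Canetti, B.~Fuller, O.~Paneth, L.~Reyzin, and A.~Smith, ``Reusable fuzzy extractors for low-entropy distributions,'' in \emph{Proc. EUROCRYPT}, 2016.
\bibitem{panja} S.~Panja, S.~Jiang, and R.~Safavi-Naini, ``Robust and reusable fuzzy extractors for low-entropy rate randomness sources,'' arXiv:2405.04021, 2024.
\bibitem{paral} Z.~Paral and S.~Devadas, ``Reliable and efficient PUF-based key generation using pattern matching,'' in \emph{Proc. IEEE HOST}, 2011.
\bibitem{maes} R.~Maes, V.~van der Leest, E.~van der Sluis, and F.~Willems, ``Secure key generation from biased PUFs,'' in \emph{Proc. CHES}, 2015.
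\bibitem{cullina} D.~Cullina, P.~Mittal, and N.~Kiyavash, ``Fundamental limits of database alignment,'' arXiv:1805.03829, 2018.
\bibitem{shirani} F.~Shirani, S.~Garg, and E.~Erkip, ``A concentration of measure approach to database de-anonymization,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{nz} N.~Nisan and D.~Zuckerman, ``Randomness is linear in space,'' \emph{J. Comput. Syst. Sci.}, vol.~52, 1996.
\bibitem{vadhan} S.~Vadhan, ``Constructing locally computable extractors and cryptosystems in the bounded-storage model,'' \emph{J. Cryptology}, vol.~17, 2004.
\bibitem{iw09} T.~Ignatenko and F.~Willems, ``Biometric systems: Privacy and secrecy aspects,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~4, 2009.
\bibitem{lai} L.~Lai, S.-W. Ho, and H.~V. Poor, ``Privacy-security trade-offs in biometric security systems, Parts I and II,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~6, 2011.
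\bibitem{egk} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{ill} R.~Impagliazzo, L.~Levin, and M.~Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. ACM STOC}, 1989.
\bibitem{dors} Y.~Dodis, R.~Ostrovsky, L.~Reyzin, and A.~Smith, ``Fuzzy extractors: How to generate strong keys from biometrics and other noisy data,'' \emph{SIAM J. Comput.}, vol.~38, 2008.
\bibitem{ww} H.~Witsenhausen and A.~Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\bibitem{maurer00} U.~Maurer, ``Authentication theory and hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.
\bibitem{tuyls} P.~Tuyls \emph{et al.}, ``Practical biometric authentication with template protection,'' in \emph{Proc. AVBPA}, 2005.
\bibitem{wz76} A.~Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.
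\bibitem{wz73} A.~Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{delvaux} J.~Delvaux and I.~Verbauwhede, ``Attacking PUF-based pattern matching key generators via helper data manipulation,'' Cryptology ePrint Archive, Report 2013/566.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\end{thebibliography}

\appendices

\section{Proofs of the Lemmas}
\label{app:lem}

\emph{Lemma~\ref{lem:sym}:} Fix a permutation $\sigma$. Define $\bA_i'[k]=\bA_i[\sigma^{-1}(k)]$ and $J_i'=\sigma\circ J_i$ for all $i$. The tuples $(\bA_1[k],\ldots,\bA_u[k])$ are i.i.d.\ over $k$, and the lists are uniform and independent of one another and of the readings. So the primed variables have the same joint law as the original ones. Also $\bA_i'[J_i'(l)]=\bA_i[J_i(l)]$, so the published blocks are the same. Averaging over $\sigma$ proves the lemma.

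\emph{Lemma~\ref{lem:hash}:} Fix $Y=y$ and a value $v$ of $\phi$. Let $\mu(x)=P(x|y)$ if $(x,y)\in\mathcal G$ and $\phi(x,y)=v$, and $\mu(x)=0$ otherwise. Let $|\mu|$ be its total mass and $\mu_h$ its image under $h$. Universality gives
\[
\E_h\sum_z\big(\mu_h(z)-2^{-\lambda}|\mu|\big)^2\le\sum_x\mu(x)^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\E_h\sum_z\big|\mu_h(z)-2^{-\lambda}|\mu|\big|\le\Big(2^{\lambda}\sum_x\mu(x)^2\Big)^{1/2}.
\]
Sum over the at most $2^b$ values of $v$, average over $y$, and apply Cauchy--Schwarz again. After division by two this gives the second term of the bound. The mass outside $\mathcal G$ contributes at most $\Pr[\mathcal G^c]$.

\emph{Lemma~\ref{lem:emu}:} By taking products of certifying sets we find, for any $\xi>0$ and each $x'\in\mathcal X^r$, a set $\mathcal D_{x'}$ of output blocks that has positive probability and given which $x'$ has posterior probability at least $1-\xi$. Define a square matrix by
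\[
\mathsf P(x,x')=\frac{\Pr[\mathcal D_{x'}|x]}{\Pr[\mathcal D_{x'}|x']}
=\frac{\Pr[x|\mathcal D_{x'}]}{\Pr[x'|\mathcal D_{x'}]}\cdot\frac{P(x')}{P(x)} .
\]
As $\xi\to0$, $\mathsf P$ tends to the identity. Since $Q$ has positive entries, so does $\mathsf G=\mathsf P^{-1}Q$ for small $\xi$. On observing the block $a$, let the rule output $y$ with probability
\[
\theta\sum_{x'}\frac{1\{a\in\mathcal D_{x'}\}}{\Pr[\mathcal D_{x'}|x']}\,\mathsf G(x',y),
\]
and discard the block otherwise. For small $\theta$ these probabilities sum to at most one for every $a$. Given $x$, the output is $y$ with probability $\theta(\mathsf P\mathsf G)(x,y)=\theta Q(y|x)$.

\section{Proof of Theorem~\ref{thm:iid}}
\label{app:iid}

\emph{Parameters for (i) and (ii):} Choose $R_1$ and $\epsilon>0$ with $R<R_1<C-3\epsilon$. Choose $\eta\in(0,1)$ with $(1-\eta)R_1>R$, and $c\ge1$ with $(1-\eta)^c\le1/4$.

By Hoeffding's inequality~\cite{hoeffding}, there is $E>0$, depending only on $P_{AB}$ and $\epsilon$, such that $\bA_i[k]$ fails to match $\bB[k]$ with probability at most $6\cdot2^{-dE}$. For $k'\ne k$, the blocks $\bA_i[k]$ and $\bB[k']$ are independent, so they match with probability at most $2^{-d(C-3\epsilon)}$. The probability $\beta$ that a given published block is misplaced therefore satisfies
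\[
\beta\le6\cdot2^{-dE}+M2^{-d(C-3\epsilon)}\le7n^{-\gamma},
\]
where $\gamma=\min\{E,\,C-3\epsilon-R_1\}/R_1$. Put $\delta=\min\{\gamma,1\}/4$ and
\[
s=\min\{M,\lceil c(\lambda+n^{\delta})\rceil\},\qquad \nu=\lfloor sn^{-2\delta}\rfloor .
\]
All estimates below hold for large $n$, uniformly in $\lambda$, $L$, $u$ and the column law.

\emph{Reliability:} By Markov's inequality,
\[
P_{FR}\le\frac{s\beta}{\nu+1}\le7n^{2\delta-\gamma}\le n^{-\delta}.
\]
Reconstruction takes $sM$ comparisons of blocks of length $O(\log n)$, one Reed--Solomon decoding, and one hash evaluation, for which a random binary matrix suffices. The running time is polynomial.

\emph{Syndrome lengths:} Let $b_0$ be the number of bits in one syndrome. If $\lambda\le n^{\delta}$, then $s<n^{2\delta}$, so $\nu=0$ and $b_0=0$. Otherwise $s\le3c\lambda$, and
\[
b_0\le6c\lambda n^{-2\delta}\log(2n).
\]
Under either (i) or (ii) we obtain
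\begin{equation}
b_0\le\lambda,\qquad ub_0\le6cn^{1-\delta}\log(2n)=o(n). \label{eq:syn}
\end{equation}

\emph{Secrecy:} Fix $T$ and $j\notin T$. By Lemma~\ref{lem:sym}, we may take the syndromes to be $\mathrm{syn}(\Sigma\circ J_i)$ and the secrets to be $h_i(\Sigma\circ J_i)$, while the published blocks remain $\bA_i[J_i(l)]$.

Let $\Omega$ consist of all readings and of $(J_i,h_i)$ for $i\ne j$. Let $V$ consist of the syndromes of the devices $i\ne j$ and the secrets of the devices in $T$. Then $V$ is a function of $(\Sigma,\Omega)$ with at most $2^{b_1}$ values, where $b_1=L\lambda+(u-1)b_0$. The variables $\Sigma$, $\Omega$, $J_j$ and $h_j$ are mutually independent. Set
\[
X=\Sigma\circ J_j,\quad Y=(\Omega,V,J_j),\quad \phi=\mathrm{syn}(X).
\]
The adversary's view is a function of $(Y,\phi,h_j)$, and the target secret is $h_j(X)$.

Given $(\Omega,V)$, the permutation $\Sigma$ is uniform on the set of permutations consistent with $V$. Let $\Sigma'$ be a second, independent draw from that set. Then
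\[
\E[P(X|Y)]=\Pr[\Sigma\circ J_j=\Sigma'\circ J_j].
\]
At most $\binom{M}{k}k!\le M^{k}$ permutations differ from a given one in $k$ or fewer places. Given $\Omega$, a consistent set of size $w$ occurs with probability $w/M!$. Within it, $\Sigma'$ differs from $\Sigma$ in at most $\eta M$ places with probability at most $M^{\eta M}/w$. Summing over the consistent sets bounds the probability of this event by $2^{b_1}M^{\eta M}/M!$.

If the two permutations differ in more than $\eta M$ places, the independent list $J_j$ avoids all these places with probability at most $(1-\eta)^s$. The probability is zero if $s=M$. In both cases it is at most $4^{-\lambda-n^{\delta}}$. Using~(\ref{eq:size}), (\ref{eq:syn}) and $(L+1)\lambda\le nR$,
\begin{align*}
2^{\lambda+b_0}\E[P(X|Y)]
&\le\frac{2^{(L+1)\lambda+ub_0}M^{\eta M}}{M!}+4^{-n^{\delta}}\\
&\le2^{-n((1-\eta)R_1-R)+o(n)}+4^{-n^{\delta}}\\
&\le2\cdot4^{-n^{\delta}}.
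\end{align*}
Lemma~\ref{lem:hash}, with $\mathcal G$ the sure event, gives $\Delta_L\le2^{-n^{\delta}}$.

\emph{Part (iii):} Take $\epsilon=C/6$, the corresponding $E$, and $R_1=\min\{E,C/2\}/4$. Then $\gamma\ge3$. Put $R_0=R_1/2$. For $R\le R_0$, choose $\eta$, $c$, $\delta$ and $s$ as above, but set $\nu=0$. The union bound gives $P_{FR}\le s\beta\le7n^{-2}\le n^{-\delta}$. Since $b_0=0$, the secrecy argument applies for every $u$.

\section{Proof of Theorem~\ref{thm:erg}}
\label{app:erg}

Choose $R_1\in(R,C)$ and take $s=M$, so that each $J_i$ is a uniform permutation. Since $d\to\infty$, the Shannon--McMillan theorem provides tolerances $\epsilon=\epsilon_n\to0$ for which $\bA_i[k]$ matches $\bB[k]$ with probability $1-o(1)$. By stationarity this probability does not depend on $k$.

(i) We show that many false matches would allow the source to be described at less than its entropy rate. Fix $i$. Call a position $k$ \emph{typical} if $\bA_i[k]$ matches $\bB[k]$. Call it \emph{confusable} if it is typical and $\bA_i[k]$ also matches $\bB[k']$ for some $k'\ne k$. The least such $k'$ is the \emph{partner} of $k$.

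There is a set $\mathcal F$ of confusable positions, containing at least a quarter of them, such that no member of $\mathcal F$ has its partner in $\mathcal F$. To see this, color the positions red or blue at random and keep the red confusable positions with blue partners. Each is kept with probability $1/4$. Fix one such $\mathcal F$ for each realization.

Describe the first $Md$ symbols of $(\bA_i,\bB)$ as follows. First give each position one of three labels: atypical, in $\mathcal F$, or neither. A block pair then has at most $2^{O(d)}$ possible values if it is atypical, and at most $2^{d(H_{AB}+\epsilon)}$ if it is typical. We use these counts outside $\mathcal F$.

For $k\in\mathcal F$, give the partner $k'$, then $\bA_i[k]$ among the blocks matching $\bB[k']$, and then $\bB[k]$ among the blocks matching $\bA_i[k]$. The block $\bB[k']$ has already been described, because $k'\notin\mathcal F$. By the definition of a match, the number of possibilities is at most
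\begin{multline*}
M\,2^{d(H_{AB}-H_B+2\epsilon)}\,2^{d(H_{AB}-H_A+2\epsilon)}\\
\le2^{d(H_{AB}+4\epsilon)-d(C-R_1)}.
\end{multline*}
The entropy of the described symbols is at least $MdH_{AB}$, by stationarity. It is at most the entropy of the labels plus the expected logarithm of the number of possibilities given the labels. The atypical positions contribute $o(Md)$ to the latter. Hence
\begin{multline*}
MdH_{AB}\le M\log3+o(Md)+Md(H_{AB}+4\epsilon)\\
-d(C-R_1)\,\E|\mathcal F| .
\end{multline*}
It follows that $\E|\mathcal F|=o(M)$. Only atypical or confusable blocks can be misplaced, so the expected number of misplaced blocks is at most $\beta_nM$, for a positive sequence $\beta_n\to0$ that does not depend on the joint law of the readings. Take $\nu=\lfloor M\sqrt{\beta_n}\rfloor$. Markov's inequality gives $P_{FR}\le\sqrt{\beta_n}$, and each syndrome has $o(n)$ bits by~(\ref{eq:size}).

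(ii) Fix $T$ and $j\notin T$, and let $X=J_j$. Let $\tilde{\bA}$ list the blocks of \emph{all} readings in the order chosen by the target:
\[
\tilde{\bA}=\big(\bA_1[X(l)],\ldots,\bA_u[X(l)]\big)_{l=1}^{M}.
\]
Let $Y$ consist of $\tilde{\bA}$ and of $(X^{-1}\circ J_i,h_i)$ for $i\ne j$. The published blocks of every device are functions of $Y$. The components of $Y$ other than $\tilde{\bA}$ are jointly independent of $(X,\tilde{\bA})$.

Let $H_k$ be the entropy of $k$ consecutive columns of the $u$ readings. Each of the $M$ entries of $\tilde{\bA}$ has entropy $H_d$, and $H(\tilde{\bA}|X)=H_{Md}$. Since $H_k/k$ converges and $d\to\infty$,
\[
I(X;Y)=I(X;\tilde{\bA})\le MH_d-H_{Md}=o(n).
\]
The variable $\imath=\log(M!\,P(X|Y))$ has mean $I(X;Y)$. Its negative part has mean at most one, because $z\log(1/z)\le1$ on $[0,1]$. By Markov's inequality, the event $\mathcal G=\{\imath\le n(R_1-R)/2\}$ has probability $1-o(1)$.

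Let $\phi$ consist of all $u$ syndromes and the secrets of the devices in $T$. It is a function of $(X,Y)$ with at most $L\lambda+o(n)$ bits. The adversary's view is a function of $(Y,\phi,h_j)$. Lemma~\ref{lem:hash} and~(\ref{eq:size}) give
\[
\Delta_L\le o(1)+\tfrac12\sqrt{2^{nR+n(R_1-R)/2-nR_1+o(n)}}\to0 .
\]

\section{Proof of Theorem~\ref{thm:keyconv}}
\label{app:keyconv}

Let $k=L+1$ and $\bW=(\bW_1,\ldots,\bW_k)$. Under either hypothesis, $(\bW,\bZ_1,\ldots,\bZ_k)$ is a randomized function of $\bA_1$. Writing $\bZ^{j-1}=(\bZ_1,\ldots,\bZ_{j-1})$, we obtain
\[
I(\bA_1;\bB)\ge\sum_{j=1}^{k}\big[H(\bZ_j|\bW,\bZ^{j-1})-H(\bZ_j|\bW_j,\bB)\big].
\]
Assume that $P_{FR},\Delta_L\le1/2$. By Fano's inequality, the second entropy is at most $P_{FR}\lambda+h_b(P_{FR})$. We can couple $\bZ_j$ with a uniform variable, independent of $(\bW,\bZ^{j-1})$, from which it differs with probability at most $\Delta_L$. Fano's inequality then shows that the first entropy is at least $\lambda-\Delta_L\lambda-h_b(\Delta_L)$. Since $\lambda\ge1$, the sum is at least $(1-o(1))k\lambda$. Finally, $I(\bA_1;\bB)=nC+o(n)$.

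\section{Proof of Theorem~\ref{thm:conv}}
\label{app:conv}

Write $V^j=(V_1,\ldots,V_j)$ and fix $j\le L$. Since $u\ge L+1$, some permitted adversary against device $j$ holds $V^{j-1}$ and $\bK_j$. Let it draw $\bC$ from the conditional law of $\bB$ given $V^{j-1}$, and present $(\bC,\bK_j)$.

The divergence between the laws of $(V^j,\bB)$ and $(V^j,\bC)$ is $I(V_j;\bB|V^{j-1})$. The same test accepts with probability at least $1-P_{FR}$ under the first law, and at most $2^{-\lambda}$ under the second. The data processing inequality gives
\[
I(V_j;\bB|V^{j-1})\ge(1-P_{FR})\lambda-1 .
\]
Summing over $j$ yields $I(V^L;\bB)\ge L((1-P_{FR})\lambda-1)$.

Let $U_t=(V^L,A_{0,1},\ldots,A_{0,t-1})$. Then $U_t-A_{0,t}-B_t$ is a Markov chain, and $\sum_tI(U_t;A_{0,t})=I(V^L;\bA_0)\le n\ell$. Therefore
\begin{align*}
I(V^L;\bB)&=\sum_tI(V^L,B_1,\ldots,B_{t-1};B_t)\\
&\le\sum_tI(U_t;B_t)\\
&\le\sum_t\Gamma\big(I(U_t;A_{0,t})\big)\le n\Gamma(\ell).
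\end{align*}
The first inequality holds because $B_1,\ldots,B_{t-1}$ arise from $A_{0,1},\ldots,A_{0,t-1}$ through independent noise. The last uses the concavity and monotonicity of $\Gamma$.

\section{Proof of Theorem~\ref{thm:ach}}
\label{app:ach}

\emph{The block code:} Choose $U-A_0-B$ with $I_1=I(U;A_0)<\ell$ and $I_2=I(U;B)>R$. The first inequality can be made strict by erasing $U$ with a small probability. Choose $\epsilon>0$ with
\begin{equation}
I_1+\epsilon\le\ell,\qquad(1+\epsilon)R\le I_2-5\epsilon, \label{eq:eps}
\end{equation}
and put $\eta=\epsilon/I_1$, which is less than $1/5$.

For all large $r$ there are finite sets $\mathcal C$, $\mathcal Y=\mathcal C\cup\{\bot\}$ and $\mathcal M$, maps $f:\mathcal X^r\to\mathcal Y$ and $m:\mathcal Y\to\mathcal M$, and a decoder $\psi$ with values in $\mathcal C$, such that:
\begin{itemize}
\item[(a)] $|\mathcal Y|\le2^{r(I_1+\epsilon)}$ and $|\mathcal M|\le2^{r(I_1-I_2+\epsilon)}$;
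\item[(b)] $\Pr[f(A_0^r)=c]\le2^{-r(I_1-\epsilon)}$ for every $c\in\mathcal C$;
\item[(c)] $\Pr[\psi(m(f(A_0^r)),B^r)\ne f(A_0^r)]\le\zeta:=r^{-2}$.
\end{itemize}
This is the usual Wyner--Ziv construction~\cite[Sec.~11.3]{egk}. Draw $\lceil2^{r(I_1+\epsilon/3)}\rceil$ codewords i.i.d.\ from $P_U$, and assign their indices independently to $\lceil2^{r(I_1-I_2+2\epsilon/3)}\rceil$ bins. Let $f$ return the index of a codeword strongly typical with its input, or $\bot$ if there is none. Let $\psi$ return an index in the given bin whose codeword is typical with the probe, or an arbitrary index if there is none.

For small typicality tolerances, (b) is the joint typicality lemma. The probabilities that encoding fails, and that the probe is not typical with the chosen codeword, are exponentially small in $r$. The expected number of codewords typical with the probe is at most $|\mathcal C|2^{-r(I_2-\epsilon/6)}$, and each wrong one falls in the correct bin with probability $1/|\mathcal M|$. The total error is thus exponentially small, and some code satisfies~(c).

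\emph{Parameters:} Let $N=\lfloor n/r\rfloor$ and $s=\lceil8(\lambda+2)/\eta^2\rceil$. Let $v$ be the size of a Hamming ball of radius $3\zeta s$ in $\mathcal Y^s$, and put $\tau=\lceil\lambda+2+\log v\rceil$. We have
\[
\frac{\log v}{s}\le h_b(3\zeta)+3\zeta r(I_1+\epsilon),
\]
which tends to zero as $r\to\infty$. We can therefore fix $r$, and then $\lambda_0$, so that $1/r\le\epsilon$, $\zeta<\eta/12$, and $\tau\le(1+\epsilon)\lambda$ for all $\lambda\ge\lambda_0$. Lemma~\ref{lem:emu} now fixes $\theta$. Take $\delta$ small enough, and $\lambda_0$ large enough, that $\lambda_0\le\lambda\le\delta n$ implies
\begin{equation}
s\le\theta N/2,\qquad \epsilon n-rI_2\ge\lambda+2. \label{eq:range}
\end{equation}

\emph{An equivalent description:} Let $\mathbf c=(c_1,\ldots,c_N)$, where $c_k=f(\bA_0[k])$. By Lemma~\ref{lem:emu}, each block survives independently with probability $\theta$, whatever the values of $\bA_0$ and $\bB$. The joint law of $(\bA_0,\bB,\bS_1,\ldots,\bS_u)$ can hence be generated as follows.

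Device $i$ draws a variable $\omega_i$, independent of $(\bA_0,\bB)$ and of the other devices. It specifies whether enrollment fails. If not, it specifies a uniform list $J$ of $s$ distinct positions, the hash function, and, for each $l$ independently with probability $\zeta$, a uniform replacement symbol. Then $Y_l=c_{J(l)}$ unless it is replaced. In particular, $\bS_i$ is a function of $(\omega_i,\mathbf c)$.

(i) By~(\ref{eq:range}) and the Chernoff bound, enrollment fails with probability at most $\exp(-\theta N/8)\le\exp(-s/4)$. Otherwise, given $J$, the events $\hat Y_l\ne Y_l$ for the genuine probe are independent. Each has probability at most $2\zeta$, by~(c). Hoeffding's inequality gives
\[
P_{FR}\le\exp(-s/4)+\exp(-2\zeta^2s).
\]
This is at most $2^{-\delta\lambda}$, after decreasing $\delta$ and increasing $\lambda_0$ if necessary.

(ii) Fix $T$ and $j\notin T$. We may assume that the attack vector $\bC$ is a deterministic function of $(\bS_i)_{i\in T}$. Define $\hat{\mathbf c}\in\mathcal C^N$ by
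\[
\hat c_k=\psi(m(c_k),\bC[k]).
\]
Condition on $(\omega_i)_{i\in T}$. Then $\hat{\mathbf c}$ is determined by the $N$ bins $m(c_k)$ and the $L$ stored hash values. It therefore belongs to a fixed list of at most $|\mathcal M|^N2^{L\tau}$ words. The symbols $c_k$ are i.i.d.\ and independent of the conditioning. By (a), (b) and a union bound over the list and over sets of positions, the probability that $\hat{\mathbf c}$ agrees with $\mathbf c$ in at least $(1-\eta)N$ places is at most
\begin{align*}
&|\mathcal M|^N\,2^{L\tau}\,2^N\,2^{-(1-\eta)Nr(I_1-\epsilon)}\\
&\qquad\le2^{L\tau-Nr(I_2-4\epsilon)}\le2^{-\epsilon n+rI_2}\le2^{-\lambda-2}.
\end{align*}
Here we used $L\tau\le(1+\epsilon)nR$, (\ref{eq:eps}) and~(\ref{eq:range}).

Suppose now that $\hat{\mathbf c}$ and $\mathbf c$ differ in more than $\eta N$ places. We may assume that enrollment at the target did not fail, since otherwise it rejects. The variable $\omega_j$ is independent of $(\mathbf c,\bC)$. Hoeffding's inequality, which also holds for sampling without replacement~\cite{hoeffding}, bounds the probability of each of the following events by $\exp(-\eta^2s/8)\le2^{-\lambda-2}$:
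\begin{itemize}
\item fewer than $3\eta s/4$ of the sampled positions have $\hat c_k\ne c_k$;
\item more than $\eta s/2$ of the symbols $Y_l$ are replaced.
\end{itemize}
At every index that is not replaced, $Y_l=c_{J(l)}$ and $\hat Y_l=\hat c_{J(l)}$. If neither event occurs, $\hat Y$ and $Y$ therefore differ in at least $\eta s/4>3\zeta s$ places. Acceptance then requires one of $v$ words different from $Y$ to collide with $Y$ under the target's hash function, which is independent of $(Y,\hat Y)$. This has probability at most $v2^{-\tau}\le2^{-\lambda-2}$. The four contributions sum to at most $2^{-\lambda}$.

(iii) All stored data are functions of $\mathbf c$ and of variables independent of $\bA_0$. By (a) and~(\ref{eq:eps}),
\[
I(\bA_0;\bS_1,\ldots,\bS_u)\le H(\mathbf c)\le Nr(I_1+\epsilon)\le n\ell .
\]

\end{document}
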